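\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cn}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\smax}{smax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{Approximating smooth convex functions by input convex neural networks}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Input convex neural networks have nonnegative weights between their layers, so that every function they compute is convex. We determine what this constraint costs in approximation. Unconstrained fully connected networks approximate $p$-smooth functions of $d$ variables to accuracy $\eps$ with a width of order $\eps^{-d/(2p)}$. For input convex networks the standard bound is $\eps^{-d/2}$, however smooth the function is. We prove that for strongly convex functions of smoothness $p>2$ the minimal width of input convex maxout networks of polylogarithmic depth is $\eps^{-\beta+o(1)}$, where
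\[
\beta=\max\left\{\frac{d}{2p},\ \frac dp-\frac{2d}{d+3}\right\}.
\]
Thus the constraint leaves the exponent unchanged if and only if $p\ge(d+3)/4$. Below this threshold the lower bound holds for all convex nondecreasing activation functions and for weights of any size.

\section{Introduction}
Many learning problems call for a model that is convex in its input. Examples are cost functions in control \cite{CSZ19} and potentials in optimal transport \cite{MTOL20}. A common way to enforce convexity is the input convex neural network (ICNN) of Amos, Xu and Kolter \cite{AXK17}, in which the activation function is convex and nondecreasing and all weights that leave a hidden neuron are nonnegative. This article asks how wide such a network must be in order to approximate a smooth convex function. Smoothness is measured as follows.

\begin{definition}
Write $p=q+\alpha$ with $q\in\N_0$ and $0<\alpha\le1$. A function $f:\R^d\to\R$ is $(p,C)$-smooth if it is $q$ times continuously differentiable and each partial derivative $g$ of order $q$ satisfies $|g(x)-g(y)|\le C\|x-y\|^\alpha$ on $\R^d$. For $p>2$, the class $\Hc(p,C)$ consists of the $(p,C)$-smooth functions whose partial derivatives of orders $0,\dots,q$ are bounded by $C$ on $[-2,2]^d$ and which satisfy $\nabla^2f\succeq I$ on $[-1,1]^d$.
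\end{definition}

Smooth and strongly convex potentials of this kind are the standard setting for the estimation of transport maps \cite{HR21}.

Without sign constraints the question is well understood. Kohler and Langer \cite{KL21} showed that fully connected ReLU networks of logarithmic depth reach accuracy $\eps$ with a width of order $\eps^{-d/(2p)}$. Langer \cite{L21} obtained the same width at fixed depth for the sigmoid, and \cite{LWWZ26} treats further smooth activations. This width is only the square root of the number of degrees of freedom. The saving comes from a construction on two scales. One layer finds the cube of a coarse grid that contains the input. The next weight matrix serves as a table with one entry for each pair of a coarse cube and a position inside it, and later layers select the right position. Both the table and the selection use weights of either sign.

Much less is known for ICNNs. They represent maxima of affine functions \cite{CSZ19}, and $O(\eps^{-d/2})$ affine pieces approximate any convex Lipschitz function \cite{BGS15}. Smoothness does not reduce this number, because for a strongly convex target each piece can only cover a set of diameter $O(\sqrt\eps)$. We know of no better bound for $\Hc(p,C)$. Input convex networks with maxout units were studied by Warin \cite{W22}, by Hertrich and Loho \cite{HL24}, and by Hundrieser, Kong and Schmidt-Hieber \cite{HKS26}, who showed that they approximate quadratic functions exponentially fast in the depth. Lower bounds are known for particular piecewise linear functions, on the size \cite{HL24} and on the depth \cite{BBHRY25}. Square-root savings have been found for linear programming lifts of polytopes \cite{KSZ22,BHKL26}, in \cite{BHKL26} after adding an auxiliary polygon. A small network yields a small lift \cite{HL24}, but these lifts do not come with a network.

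We carry the two-scale construction of \cite{KL21,L21} over to input convex networks and prove that the resulting exponent is optimal. Negative weights are avoided by adding a multiple of $\|x\|^2$ to every intermediate function, and the selection is done by a maximum. Since the added curvature can never be removed, it limits the size of the table: each row holds about $\eps^{-2d/(d+3)}$ entries. The lower bound shows that, at subpolynomial depth, no neuron of any ICNN holds substantially more.

The networks are defined by their depth $L$ and width $r$ alone. A \textit{pre-activation} of layer $l$ is a function
\begin{equation}\label{pre}
g(x)=\sum_{j=1}^r w_j\,z_j^{(l-1)}(x)+\ell(x),\qquad w_j\ge0,\quad \ell\text{ affine},
\end{equation}
where $z_1^{(l-1)},\dots,z_r^{(l-1)}$ are the neurons of layer $l-1$. The sum is empty for $l=1$. Each neuron of layer $l\in\{1,\dots,L\}$ is the maximum $\max\{g_1,g_2\}$ of two pre-activations of layer $l$, and the output is a pre-activation of layer $L+1$. We write $\Cn(L,r)$ for the set of all outputs. It contains the ICNNs with ReLU or leaky ReLU activation. In the larger class $\overline\Cn(L,r)$ a neuron may also have the form $\sigma(g)$, with a convex nondecreasing $\sigma:\R\to\R$ that may differ from neuron to neuron. All neurons and pre-activations are convex on $\R^d$. No bound is placed on the weights.

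\subsection{Notation}
We set $D=[-1,1]^d$ and $Q(x)=\|x\|^2$, where $\|\cdot\|$ is the Euclidean norm. The supremum norm on $D$ is $\|\cdot\|_{\infty,D}$, and $\hat b(\omega)=\int b(x)e^{-\mathrm i\omega\cdot x}dx$. The number $\gamma\in(0,1/2)$ is fixed, $\eps>0$ is sufficiently small in terms of $d,p,C,\gamma$, and
\[
\Lambda=\log(1/\eps),\qquad \eta=\eps^{d+1}.
\]
The letter $c$ stands for positive constants that depend only on $d,p,C,\gamma$ and on fixed auxiliary functions, and that may change from line to line.

A \textit{bump} is a $C^\infty$ function $b:\R^d\to[0,1]$ that vanishes outside $[-1/2,1/2]^d$. We fix a bump $\chi$ that equals $1$ on $[-1/4,1/4]^d$. We also fix a $C^\infty$ function $\phi:\R^d\to[0,1]$ that vanishes outside $[-1,1]^d$ and satisfies $\sum_{k\in\Z^d}\phi(\cdot-k)=1$.

\subsection{Outline}
The theorem is stated in Section \ref{se2}. Section \ref{se3} provides networks for several basic functions, which Section \ref{se4} assembles into the upper bound. The lower bound is proved in Section \ref{se5}. One longer proof is deferred to the Supplement.

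\section{Main result}\label{se2}

\begin{theorem}\label{th1}
Let $d\in\N$, $p>2$, $C\ge5d$ and
\[
\beta=\max\left\{\frac{d}{2p},\ \frac dp-\frac{2d}{d+3}\right\}.
\]
For every $\gamma\in(0,1/2)$ the following holds for all sufficiently small $\eps>0$.
\begin{itemize}
\item[a)] For every $f\in\Hc(p,C)$ there is a network $f_{net}\in\Cn(L,r)$ with
\[
L\le c\log^2(1/\eps),\qquad r\le\eps^{-\beta-\gamma}\qquad\text{and}\qquad\|f_{net}-f\|_{\infty,D}\le\eps .
\]
\item[b)] Let $L,r\in\N$. If every $f\in\Hc(p,C)$ is within $\eps$ of a network in $\Cn(L,r)$ on $D$, then
\[
r\,L^4\log^3(rL/\eps)\ge c\,\eps^{-\beta}.
\]
For $p\le(d+3)/4$ the same is true with $\overline\Cn(L,r)$ in place of $\Cn(L,r)$.
\end{itemize}
In particular, if $L/\log^2(1/\eps)\to\infty$ and $L=\eps^{-o(1)}$ as $\eps\to0$, then the smallest width that suffices for all of $\Hc(p,C)$ is $\eps^{-\beta+o(1)}$.
\end{theorem}

\begin{remark}
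We always have $\beta<d/p<d/2$, so part a) improves on maxima of affine functions for all $d$ and all $p>2$. For $p\ge(d+3)/4$, and hence whenever $d\le5$, the exponent equals the unconstrained exponent $d/(2p)$ of \cite{KL21,L21}. For $p<(d+3)/4$ it is larger by the factor $2-4p/(d+3)$. In high dimension, input convexity therefore almost squares the required width.
\end{remark}

\begin{remark}
Part a) uses maxima of two nonaffine pre-activations, and we do not claim it for ICNNs with ReLU units only. The theorem also leaves open the exact exponent for $p\le2$, for targets that are not strongly convex, and for depths that grow like a power of $1/\eps$.
\end{remark}

\section{Approximating basic functions by input convex networks}\label{se3}

\subsection{Operations on input convex networks}
Many functions will have to share the same neurons. The next definition keeps track of this.

\begin{definition}
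A family $\mathcal G$ of functions is \emph{realized} with depth $L$, width $r$ and error $e$ if there are networks $f_g\in\Cn(L,r)$, $g\in\mathcal G$, that differ only in their output layers and satisfy $\|f_g-g\|_{\infty,D}\le e$.
\end{definition}

\noindent\textit{Parallelization:} A neuron $z$ can be copied to the next layer as $\max\{z,z\}$. Hence a union of families is realized with the largest of their depths and the sum of their widths.

\smallskip
\noindent\textit{Nonnegative combination:} If the $g_i$ are realized on common hidden layers with errors $e_i$, then these layers also realize $\sum_i a_ig_i+\ell$ with error $\sum_ia_ie_i$, for all $a_i\ge0$ and all affine $\ell$.

\smallskip
\noindent\textit{Maximum:} The maximum of $n$ members of a family is computed by a binary tree. This takes $\lceil\log_2n\rceil$ further layers of width at most $n$ and does not increase the error.

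\subsection{Approximation of a smoothed maximum and of squares}
For $\delta>0$ and $u,v\in\R$ let
\begin{equation}\label{smax}
\smax_\delta(u,v)=\max_{0\le a\le1}\big\{au+(1-a)v+2\delta a(1-a)\big\}.
\end{equation}
Maximizing over $a$ gives
\begin{equation}\label{huber}
\smax_\delta(m+t,m-t)=m+\begin{cases}(\delta^2+t^2)/(2\delta),&|t|\le\delta,\\ |t|,&|t|>\delta.\end{cases}
\end{equation}
The following lemma is a variant of the squaring networks in \cite{Y17,HKS26}.

\begin{lemma}\label{le1}
If $\{u,v\}$ is realized with error $e$, then $J+1$ further layers of width $2$ realize $\smax_\delta(u,v)$ with error $e+4^{-J}\delta$.
\end{lemma}

\begin{proof}
In \eqref{smax} it suffices to give the larger of $u,v$ a weight $(1+a)/2$ with $a\in[0,1]$. Therefore
\begin{align*}
\smax_\delta(u,v)&=\max_{0\le a\le1}\Big\{a\max\{u,v\}+(1-a)\frac{u+v+\delta}2+\frac\delta2a(1-a)\Big\}\\
&=\smax_{\delta/4}\Big(\max\{u,v\},\frac{u+v+\delta}2\Big).
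\end{align*}
One layer computes the two new arguments. After $J$ such layers we take an ordinary maximum, which differs from $\smax_{4^{-J}\delta}$ by at most $4^{-J}\delta/2$. By \eqref{smax}, changing both $u$ and $v$ by at most $e$ changes $\smax_\delta(u,v)$ by at most $e$.
\end{proof}

For a unit vector $v$ and $x\in D$ we have $(v\cdot x)^2=2\sqrt d\,\smax_{\sqrt d}(v\cdot x,-v\cdot x)-d$. So these squares, and also $Q$, are realized with constant width, depth $c\Lambda$ and an error below any fixed power of $\eps$.

\subsection{Approximation of plane waves and periodic bumps}

\begin{lemma}\label{le2}
Let $\|\omega\|\le1/\eps$. The family $\{\|\omega\|^2Q(x)+\cos(\omega\cdot x+\varphi):\varphi\in\R\}$ is realized with depth $c\Lambda^2$, width $c\Lambda$ and error $\eta$.
\end{lemma}

\begin{proof}
We start at a very low frequency and double it $J$ times. Let $K=4(J+1)$, $\vartheta=\cos(\pi/K)$ and $a_j=2\cdot4^j\vartheta^{J-j}$. For $0\le j\le J$ and $1\le k\le K$ set
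\[
F_{j,k}(x)=\|\omega\|^2Q(x)+a_j\cos(2^{-j}\omega\cdot x+2\pi k/K).
\]
A regular $K$-gon inscribed in the unit circle contains the disc of radius $\vartheta$. Hence every function
\begin{equation}\label{phase}
\|\omega\|^2Q(x)+a\cos(2^{-j}\omega\cdot x+\varphi),\qquad|a|\le\vartheta a_j,\quad\varphi\in\R,
\end{equation}
is a convex combination of $F_{j,1},\dots,F_{j,K}$.

By Taylor's theorem, $F_{J,k}$ is within $2^{-J}|\omega\cdot x|^3$ of an affine function plus
\[
\|\omega\|^2Q(x)-\cos(2\pi k/K)\,(\omega\cdot x)^2 .
\]
In an orthonormal basis whose first vector is parallel to $\omega$, this is a combination of the squared coordinates with coefficients in $[0,2\eps^{-2}]$. For a suitable $J\le c\Lambda$, the family $\{F_{J,k}\}_k$ is therefore realized with error $\eta/2$.

Now let $j\ge1$, $\delta=\vartheta a_j$ and $t=2^{-j}\omega\cdot x+\pi k/K$. Then \eqref{huber} yields
\[
\smax_\delta\big(\|\omega\|^2Q+\delta\cos t,\ \|\omega\|^2Q-\delta\cos t\big)
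=\|\omega\|^2Q+\frac\delta4\cos2t+\frac{3\delta}4=F_{j-1,k}+\frac{3\delta}4 .
\]
Both arguments are of the form \eqref{phase}, and $\delta\le2\cdot4^J$. By Lemma \ref{le1}, $c\Lambda$ layers of width $2K$ lead from $\{F_{j,k}\}_k$ to $\{F_{j-1,k}\}_k$ and add at most $\eta/(2J)$ to the error. Finally, $\vartheta a_0=2\vartheta^{J+1}\ge2-(J+1)\pi^2/K^2\ge1$, so \eqref{phase} with $j=0$ includes the required family.
\end{proof}

For a bump $b$, a scale $s$, a period $\lambda\ge s$ and a shift $v\in\R^d$ we write
\begin{equation}\label{U}
U_v(x)=\sum_{k\in\Z^d}b\Big(\frac{x-v-\lambda k}{s}\Big).
\end{equation}
If $\lambda=4$, $s\le1$ and $v\in[-2,2]^d$, then $U_v$ agrees on $D$ with the single bump $b((x-v)/s)$.

\begin{lemma}\label{le3}
Let $\eps^{1/p}\le s\le\lambda$. There is a constant $c_1$, depending only on $b$, such that the family $\{c_1s^{-2}Q\pm U_v:v\in\R^d\}$ is realized with depth $c\Lambda^2$, width $c\Lambda(\lambda/s)^d\eps^{-\gamma d}$ and error $c\eta$.
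\end{lemma}

\begin{proof}
Let $N=\lambda/s$. The Fourier series of $\pm U_v$ has the form $\sum_{k\in\Z^d}a_k\cos(\omega_k\cdot x+\varphi_k)$ with $\omega_k=2\pi k/\lambda$ and $a_k=N^{-d}|\hat b(2\pi k/N)|$. Only the phases depend on $v$ and on the sign. Since $\hat b$ decays faster than any power,
\[
\sum_ka_k\le c_1,\qquad\sum_ka_k\|\omega_k\|^2\le c_1s^{-2},\qquad\sum_{\|k\|_\infty>N\eps^{-\gamma}}a_k\le c\eta .
\]
For $\|k\|_\infty\le N\eps^{-\gamma}$ we have $\|\omega_k\|\le c\eps^{-\gamma-1/p}\le1/\eps$. We parallelize the networks of Lemma \ref{le2} for these $k$ and combine them with the weights $a_k$. A nonnegative multiple of $Q$, where $Q$ is realized with error $\eps\eta$, raises the coefficient of $Q$ to $c_1s^{-2}$.
\end{proof}

Only finitely many bumps will occur, and we use one constant $c_1$ for all of them.

\subsection{Approximation of tables}
Let $\eps^{1/p}\le\rho\le1$ and $n\le\eps^{-d}$. Let $S_1,\dots,S_n$ be subsets of $[-2,2]^d$, each contained in a translate of $\rho\Z^d$. Given signs $\xi_{j,\nu}\in\{-1,1\}$, the $j$-th row of our table is
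\begin{equation}\label{T}
T_j(x)=\sum_{\nu\in S_j}\xi_{j,\nu}\,\chi\Big(\frac{x-\nu}{\rho}\Big).
\end{equation}
Note that $|T_j|\le1$. Only $|T_j|$ will matter later, so the signs are at our disposal.

\begin{lemma}\label{le4}
For suitable signs and a suitable $A\ge0$, the family $\{AQ\pm T_j:1\le j\le n\}$ can be realized in either of the following ways.
\begin{itemize}
\item[a)] With $A\le c\rho^{-d-2}$, depth $c\Lambda^2$, width $c\Lambda\rho^{-d}\eps^{-\gamma d}$ and error $c\eps$.
\item[b)] If $d\ge2$ and $\eps^{1/p}\le\kappa\le\rho$: with $A\le c\sqrt\Lambda\,\rho^{-(d+3)/2}$, depth $1$, width $c\kappa^{-d}\eps^{-\gamma d}$ and error $c\Lambda(\kappa/\rho)^{(d+3)/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Lemma \ref{le3} with $s=\rho$ and $\lambda=4$ realizes all functions $c_1\rho^{-2}Q\pm\chi((\cdot-\nu)/\rho)$, and by averaging also $c_1\rho^{-2}Q$. Let $m=\max_j|S_j|\le c\rho^{-d}$ and $A=mc_1\rho^{-2}$. Then $AQ\pm T_j$ is a sum of $m$ of these functions, and the error is at most $cm\eta\le c\eps$.

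b) This is proved in the Supplement.
\end{proof}

The exponent $(d+3)/2$ is familiar from the approximation of zonoids \cite{BL88,M96} and from shallow ReLU networks \cite{SX24}, and the proof of b) borrows the stratified sampling used in that work. The additional requirement here is that all rows use the same neurons, nonnegative weights and the same quadratic term.

\section{Proof of the upper bound}\label{se4}

\subsection{Idea of the proof of Theorem \ref{th1} a)}
Section \ref{se3} produces nonconvex functions at the price of an added multiple of $Q$. The strong convexity of $f$ pays for these multiples as long as their sum is small. The proof has \textit{four} key steps:
\begin{enumerate}
\item Write $f$ as a maximum of boundedly many functions. Each is a simple convex function plus $Q/4$ plus a small smooth remainder.
\item Use local Taylor polynomials to expand the remainder into sums of bumps with coefficients $0$ or $1$.
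\item Compute each such sum by the two-scale construction.
\item Check that the multiples of $Q$ add up to at most $1/4$.
\end{enumerate}
Throughout, $\bar p=\min\{p,3\}$, and $\tau\in(0,1/2]$ is a small constant that is fixed in the last step in terms of $d,p,C$. The constants $c_1,c_2,c_3$ do not depend on $\tau$.

\subsection{Key step 1: Reduction to a small remainder}
For $y\in D$ let $\ell_y$ and $P_y$ be the Taylor polynomials of $f$ at $y$ of degrees one and two. Let $\mu_1,\dots,\mu_d\in[1,dC]$ be the eigenvalues of $\nabla^2f(y)$, with orthonormal eigenvectors $e_1,\dots,e_d$. Put $\tau'=\tau/(32d^2C)$ and $h(t)=\tau'\smax_{\tau'}(t,-t)-(\tau')^2/2$. By \eqref{huber}, $h(t)\le\min\{t^2/2,\tau'|t|\}$ for all $t$, and $h(t)=t^2/2$ for $|t|\le\tau'$. Define
\begin{align}
u_y(x)&=\chi\Big(\frac{x-y}\tau\Big)\big(f(x)-P_y(x)\big),\notag\\
f_y(x)&=\ell_y(x)+\sum_{i=1}^d\Big(\mu_i-\frac12\Big)h\big(e_i\cdot(x-y)\big)+\frac14\|x-y\|^2+u_y(x).\label{fy}
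\end{align}

\begin{lemma}\label{le5}
a) The function $\bar u(z)=u_y(y+\tau z)$ is $(p,c_2\tau^{\bar p})$-smooth, and its partial derivatives of orders $0,\dots,q$ are bounded by $c_2\tau^{\bar p}$.

b) If $c_2\tau^{\bar p-2}\le1/128$ and $Y\subset D$ is a finite $\tau'$-net of $D$, then $f=\max_{y\in Y}f_y$ on $D$.
\end{lemma}

\begin{proof}
a) Consider $z\mapsto(f-P_y)(y+\tau z)$ on $[-1,1]^d$. By Taylor's theorem its derivatives of order at most two are $O(\tau^{\bar p})$. Those of order $3\le m\le q$ are bounded by $C\tau^m$, and those of order $q$ have H\"older constant $C\tau^p$. Multiplying by $\chi$ and applying the product rule gives the claim.

b) Let $x\in D$. If $\|x-y\|\le\tau/4$, then $f_y(x)\le P_y(x)+u_y(x)=f(x)$, with equality for $\|x-y\|\le\tau'$. If $\|x-y\|>\tau/4$, then
\[
f_y(x)-\ell_y(x)\le\frac{\tau}{32}\|x-y\|+\frac14\|x-y\|^2+\frac{\tau^2}{128}\le\frac12\|x-y\|^2\le f(x)-\ell_y(x).\qedhere
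\]
\end{proof}

\subsection{Key step 2: Expanding the remainder into patterns}
A \textit{pattern} of scale $s$ is a function
\begin{equation}\label{pattern}
B(x)=\sum_{\nu\in S}b\Big(\frac{x-\nu}s\Big),\qquad S\subseteq(v+s\Z^d)\cap[-2,2]^d,
\end{equation}
where $b$ is a bump and $v\in\R^d$. Let $s_l=2^{1-l}\tau$, and let $l^*\le c\Lambda$ be the first index with $s_{l^*}<\eps^{1/p}$.

\begin{lemma}\label{le6}
For every $y\in D$ there are numbers $\delta_{l,i}\ge0$ and functions $G_{l,i}$, with at most $c\Lambda$ indices $i$ for each $l$, such that
\[
\Big\|u_y-\sum_{l=0}^{l^*-1}\sum_i\delta_{l,i}G_{l,i}\Big\|_{\infty,D}\le c\eps
\qquad\text{and}\qquad
\sum_i\delta_{l,i}\le c_3\tau^{\bar p}2^{-lp}.
\]
Each $G_{l,i}$ is either a pattern of scale $s_l$ or a function $-U_v$ with $\lambda=s=s_l$. The bumps belong to a finite set that depends only on $d$ and $q$.
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ do not depend on $\tau$. Let $P_{l,k}$ be the Taylor polynomial of $\bar u$ of degree $q$ at $2^{-l}k$, and set $\bar u_l(z)=\sum_{k\in\Z^d}\phi(2^lz-k)P_{l,k}(z)$. By Lemma \ref{le5} a),
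\begin{equation}\label{taylor}
|\bar u(z)-P_{l,k}(z)|=O\big(\tau^{\bar p}\|z-2^{-l}k\|^p\big).
\end{equation}
Hence $|\bar u-\bar u_{l^*}|\le c\eps$. With the abbreviation $w=(2^lz-k)/2$ we have
\[
\bar u_{l+1}(z)-\bar u_l(z)=\sum_{k\in\Z^d}\ \sum_{m\in\{-2,\dots,2\}^d}\phi(2w)\phi(4w-m)\big(P_{l+1,2k+m}(z)-P_{l,k}(z)\big).
\]
By \eqref{taylor}, the polynomial in brackets is $O(\tau^{\bar p}2^{-lp})$ for $\|w\|_\infty\le1/2$. So are its coefficients in the basis $\prod_{t=1}^d(w_t+1/2)^{j_t}$, $j_1+\dots+j_d\le q$. The product of such a basis polynomial with $\phi(2w)\phi(4w-m)$ is a bump in $w$, and these products form our finite set. The function $\bar u_0=\phi P_{0,0}$ has an expansion of the same kind, which we add to that for $l=0$.

In the variable $x=y+\tau z$ we have $w=(x-\nu)/s_l$ with $\nu=y+s_lk/2$. A coefficient vanishes unless $\|2^{-l}k\|_\infty\le3/2$, and in that case $\nu\in[-2,2]^d$. Sorting $k$ by parity divides the points $\nu$ into $2^d$ shifted copies of $s_l\Z^d$. Level $l$ is thus a sum of $O(1)$ functions
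\[
\sum_{\nu\in(v+s_l\Z^d)\cap[-2,2]^d}a_\nu\,b\Big(\frac{x-\nu}{s_l}\Big),\qquad|a_\nu|\le\Delta_l=O(\tau^{\bar p}2^{-lp}).
\]
Write $a_\nu=-\Delta_l+\Delta_l\sum_{i\ge0}2^{-i}a_{\nu,i}$ with digits $a_{\nu,i}\in\{0,1\}$. On $D$, the first term contributes $-\Delta_lU_v$, and the $i$-th digits contribute $2^{-i}\Delta_l$ times a pattern. Dropping all $i>\log_2(1/\eps)$ causes an error of at most $2\Delta_l\eps$, and these errors add up to at most $c\eps$.
\end{proof}

\subsection{Key step 3: A two-scale network for a pattern}
Set $M=\lceil\eps^{-\beta/d-\gamma}\rceil$. The two terms in the definition of $\beta$ ensure that
\begin{equation}\label{M}
M^2\ge\eps^{-1/p}\qquad\text{and}\qquad M\eps^{1/p}\ge\eps^{2/(d+3)-\gamma}.
\end{equation}

\begin{lemma}\label{le7}
Let $B$ be a pattern of scale $s\in[\eps^{1/p},1]$. For some $A$ with $0\le A\le c\eps^{\gamma/2}s^{-p}$, the function $(c_1s^{-2}+A)Q+B$ is realized with depth $c\Lambda^2$, width $c\Lambda M^d\eps^{-\gamma d}$ and error $c\Lambda\eps s^{-p}$.
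\end{lemma}

\begin{proof}
Let $B$ be as in \eqref{pattern} and let $\rho=Ms$. If $\rho>1$, then $B$ is the maximum of $0$ and $|S|\le cM^d$ single bumps. Lemma \ref{le3} with $\lambda=4$ then gives the claim with $A=0$. From now on let $\rho\le1$.

\textit{Step 1: Network architecture.} The fine lattice $v+s\Z^d$ is the union of $M^d\le\eps^{-d}$ coarse lattices $v_j+\rho\Z^d$, one for each position within a coarse cube. Let $T_j$ be the row \eqref{T} for $S_j=S\cap(v_j+\rho\Z^d)$, and let $U_{v_j}$ be given by \eqref{U} with $\lambda=\rho$. We claim that
\begin{equation}\label{lookup}
B=\max\Big\{0,\ \max_{j}\,(U_{v_j}+T_j-1),\ \max_j\,(U_{v_j}-T_j-1)\Big\}.
\end{equation}
Given $x$, choose a point $\nu$ of the fine lattice with $\|x-\nu\|_\infty\le s/2$, say $\nu\in v_j+\rho\Z^d$. For $j'\ne j$ we have $U_{v_{j'}}(x)=0$, so the entries with index $j'$ are nonpositive. Moreover $U_{v_j}(x)=b((x-\nu)/s)\in[0,1]$. Since $s/2\le\rho/4$, we have $|T_j(x)|=1$ if $\nu\in S$ and $T_j(x)=0$ otherwise. This proves \eqref{lookup}.

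Add $(c_1s^{-2}+A)Q$ to every entry of \eqref{lookup}. Up to a constant, each entry becomes a combination of functions from Lemmas \ref{le3} and \ref{le4} with nonnegative weights of total $2$. We parallelize the two networks and append the maximum of the $2M^d+1$ entries.

\textit{Step 2: Width, error and the size of $A$.} The network of Lemma \ref{le3} and the maximum satisfy the stated bounds, so it remains to consider the table.

If $p>(d+3)/2$, we use Lemma \ref{le4} a). By \eqref{M} we have $M^2s\ge1$, hence $\rho\ge1/M$ and $\rho\ge\sqrt s$. The first inequality gives the width. The second gives
\[
s^pA\le cs^{p-1-d/2}\le c\sqrt s\le cM^{-1/2}\le c\eps^{\gamma/2}.
\]
The error is at most $c\eps\le c\eps s^{-p}$.

If $p\le(d+3)/2$, then $d\ge2$, and we use Lemma \ref{le4} b) with $\kappa=M\eps^{1/p}\le\rho$. By \eqref{M} we have $\kappa\ge1/M$, which gives the width. Since $\kappa/\rho=\eps^{1/p}/s\le1$,
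\[
(\kappa/\rho)^{(d+3)/2}\le(\kappa/\rho)^p=\eps s^{-p}.
\]
This bounds the error. Together with the second part of \eqref{M} it also yields
\[
A\le c\sqrt\Lambda\,\eps s^{-p}\kappa^{-(d+3)/2}\le c\sqrt\Lambda\,\eps^{\gamma(d+3)/2}s^{-p}\le c\eps^{\gamma/2}s^{-p}.\qedhere
\]
\end{proof}

\subsection{Key step 4: Adding up the quadratic terms}

\begin{proof}[Proof of Theorem \ref{th1} a)]
Since $p>2$, we can fix $\tau$ so small that Lemma \ref{le5} b) applies and
\[
c_1c_3\tau^{\bar p-2}\sum_{l\ge0}2^{-l(p-2)}\le\frac18 .
\]
Fix a finite $\tau'$-net $Y$ of $D$ and let $y\in Y$. For each $G_{l,i}$ of Lemma \ref{le6} we realize $(c_1s_l^{-2}+A_{l,i})Q+G_{l,i}$. For patterns we use Lemma \ref{le7}, and otherwise Lemma \ref{le3} with $A_{l,i}=0$. We parallelize these networks, of which there are at most $c\Lambda^2$, and combine them with the weights $\delta_{l,i}$. Because $\sum_i\delta_{l,i}\le cs_l^p$, the result realizes $A^*Q+u_y$ with error $c\Lambda^2\eps$, where
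\[
A^*=\sum_{l,i}\delta_{l,i}\big(c_1s_l^{-2}+A_{l,i}\big)\le\frac18+c\Lambda\eps^{\gamma/2}\le\frac14 .
\]
By \eqref{fy}, the difference $f_y-A^*Q-u_y$ is an affine function plus a nonnegative combination of $Q$ and the functions $h(e_i\cdot(x-y))$. Lemma \ref{le1} realizes it with error $\eps$, depth $c\Lambda$ and constant width.

Taking the maximum over $y\in Y$, we realize $f$ with depth $c\Lambda^2$, width $c\Lambda^3\eps^{-\beta-2\gamma d}$ and error $c\Lambda^2\eps$. The assertion follows if we apply this with $\gamma'$ and $\eps^{1+\gamma'}$ in place of $\gamma$ and $\eps$, for a sufficiently small $\gamma'>0$.
\end{proof}

\section{Proof of the lower bound}\label{se5}

\subsection{Idea of the proof of Theorem \ref{th1} b)}
The term $d/(2p)$ follows from a VC dimension bound. For the other term we show that every neuron can be replaced by one with about $\eps^{-2d/(d+3)}$ parameters. We store each pre-activation on a coarse grid and approximate the rest by Maurey's sampling argument \cite{P81}. Sampling was combined with local approximation in \cite{BL88,SX24} and applied layer by layer in \cite{BFT17}. These arguments need bounds on the weights, which we do not have. Convexity takes their place. There are \textit{three} key steps:
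\begin{enumerate}
\item Measure the error of a neuron against its gaps in Jensen's inequality, and show that activations respect this measure.
\item Sparsify the network.
\item Count sign patterns.
\end{enumerate}

\subsection{Key step 1: Measuring errors by Jensen gaps}
Let $D'=[-1/4,1/4]^d$ and $K=\lfloor\eps^{-2/(d+3)}\rfloor\ge8$. Note that $K^2\le1/\eps$. Let $\Pi_0$ be multilinear interpolation at the vertices of $D$, and let $\Pi_1$ be piecewise multilinear interpolation on the partition of $D$ into $K^d$ equal cubes. Each value $\Pi_ig(x)$ is the mean of $g$ under a probability measure with barycenter $x$. Define the linear maps
\[
R_ig=\Pi_ig-g,\qquad N(g)=R_0g(0),\qquad Eg=a_0R_0g+a_1R_1g,
\]
where
\[
a_0=\frac{\eps}{8L},\qquad a_1=\frac{\eps K^2}{8L}\le\frac1{8L}.
\]
They vanish on affine functions and are nonnegative on convex functions.

\begin{lemma}\label{le8}
Let $g:\R^d\to\R$ be convex. Any two subgradients of $g$ at points of $D'$ differ in norm by at most $cN(g)$. For $x\in D'$,
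\[
4^{-d}N(g)\le R_0g(x)\le4^dN(g)\qquad\text{and}\qquad R_1g(x)\le cN(g)/K .
\]
\end{lemma}

\begin{proof}
For $x\in D'$ let $g_x\ge0$ be $g$ minus a supporting affine function at $x$. Then $R_0g(x)=\Pi_0g_x(x)$, and this mean gives each vertex of $D$ a weight of at least $4^{-d}$. By convexity, $0\le g_x\le4^dR_0g(x)$ on $D$. Hence $R_0g(y)=R_0g_x(y)\le4^dR_0g(x)$ for all $y\in D$, which proves the two-sided bound.

Taking $x=0$ gives $0\le g_0\le4^dN(g)$ on $D$. So all subgradients of $g_0$ on $[-1/2,1/2]^d$ have norm at most $2\cdot4^dN(g)$. This proves the other two claims, because a grid cube that meets $D'$ lies in $[-1/2,1/2]^d$ and has diameter $2\sqrt d/K$.
\end{proof}

We write a neuron as $z=\Phi(\mathbf g)$, where $\mathbf g$ is the vector of its one or two pre-activations. In both cases $\Phi$ is convex and nondecreasing in each argument.

\begin{lemma}\label{le9}
For each neuron $z=\Phi(\mathbf g)$ there is a function $\tilde\Phi$ with the following property. If $x\in D'$, $0\le t\le2L$ and $|\tilde{\mathbf g}-\mathbf g(x)|\le tE\mathbf g(x)$ componentwise, then
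\[
|\tilde\Phi(\tilde{\mathbf g})-z(x)|\le(t+1)Ez(x).
\]
For $\Phi=\max$ we can take $\tilde\Phi=\max$. For $\Phi=\sigma$ we can take $\tilde\Phi$ continuous and piecewise linear with at most $cL/\eps$ pieces.
\end{lemma}

\begin{proof}
We first find a convex nondecreasing $\tilde\Phi\le\Phi$ with
\begin{equation}\label{act}
\tilde\Phi(\mathbf g)\ge z-\tfrac12Ez\quad\text{on }D'.
\end{equation}
Only the case $z=\sigma(g)$ needs an argument. Let $g$ attain its minimum and maximum over $D'$ at $x_0$ and $x_1$, and put $\Delta=g(x_1)-g(x_0)$. Let $\tilde\Phi$ be the maximum of supporting lines of $\sigma$ at $n+1$ equally spaced points from $g(x_0)$ to $g(x_1)$, with slopes $0\le m_0\le\dots\le m_n$. On $g(D')$ we have $\sigma-\tilde\Phi\le(m_n-m_0)\Delta/n$.

If $v_i$ is a subgradient of $g$ at $x_i$, then $v_0\cdot(x_1-x_0)\le\Delta\le v_1\cdot(x_1-x_0)$. Moreover $m_0v_0$ and $m_nv_1$ are subgradients of $z$ at $x_0$ and $x_1$. By Lemma \ref{le8},
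\[
(m_n-m_0)\Delta\le(m_nv_1-m_0v_0)\cdot(x_1-x_0)\le cR_0z(x)\qquad(x\in D').
\]
So \eqref{act} holds with $n=\lceil c/a_0\rceil$.

Since $t(a_0+a_1)\le1$, the map $g\mapsto(g+tEg)(x)$ is the mean under a probability measure. Monotonicity and Jensen's inequality give, at the point $x$,
\[
\tilde\Phi(\tilde{\mathbf g})\le\tilde\Phi(\mathbf g+tE\mathbf g)\le\Phi(\mathbf g+tE\mathbf g)\le z+tEz .
\]
In the other direction, convexity of $\tilde\Phi$ and \eqref{act} give
\[
\tilde\Phi(\tilde{\mathbf g})\ge\tilde\Phi(\mathbf g-tE\mathbf g)\ge2\tilde\Phi(\mathbf g)-\tilde\Phi(\mathbf g+tE\mathbf g)\ge z-(t+1)Ez.\qedhere
\]
\end{proof}

\subsection{Key step 2: Sparsifying the network}
Let $V$ be the range of $\Pi_1$, a space of dimension $(K+1)^d$. We call a network of depth $L$ and width $r$ \textit{$k$-sparse} if its activations are functions $\tilde\Phi$ of the two types in Lemma \ref{le9}, and each pre-activation is an element of $V$ plus a linear combination of at most $k$ neurons of the preceding layer.

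\begin{lemma}\label{le10}
There is an integer $k\le c\Lambda L^2\eps^{-2d/(d+3)}$ with the following property. Let $X\subset D'$ with $1\le|X|\le\eps^{-d}$, and let $f\in\Hc(p,C)$ and $F\in\overline\Cn(L,r)$ satisfy $\|F-f\|_{\infty,D}\le\eps$. Then some $k$-sparse network $\tilde F$ satisfies $|\tilde F-f|\le c_4\eps$ on $X$, where $c_4\ge1$ depends only on $d$ and $C$.
\end{lemma}

\begin{proof}
We replace the layers of $F$ one after the other and maintain the bound
\begin{equation}\label{ind}
|\tilde z-z|\le2l\,Ez\quad\text{on $X$, for all neurons $z$ of layer $l$.}
\end{equation}
For $l=0$ there is nothing to check. Suppose that \eqref{ind} holds for some $l\le L$, and let $g=\sum_jw_jz_j+\ell$ be a pre-activation of layer $l+1$. We construct a sparse pre-activation $\tilde g$ with
\begin{equation}\label{indg}
|\tilde g-g|\le(2l+1)Eg\quad\text{on }X.
\end{equation}
If $N(g)=0$, then $\tilde g=\Pi_1g$ equals $g$ on $X$ by Lemma \ref{le8}. So let $N(g)>0$.

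\textit{Step 1: Sampling.} Put $y_j=\tilde z_j-\Pi_1z_j$. By \eqref{ind}, Lemma \ref{le8} and $\eps\le1/K$,
\begin{equation}\label{yj}
|y_j|\le R_1z_j+2L\,Ez_j\le cN(z_j)/K\quad\text{on }X.
\end{equation}
In particular, $y_j=0$ on $X$ if $N(z_j)=0$. Since the weights are nonnegative, the numbers $w_jN(z_j)/N(g)$ form a probability distribution. Draw $J_1,\dots,J_k$ independently from it and set
\[
Y_i=\frac{N(g)}{N(z_{J_i})}\,y_{J_i},\qquad\tilde g=\Pi_1g+\frac1k\sum_{i=1}^kY_i .
\]
This pre-activation has the required form. On $X$ its expectation is
\[
\E\tilde g=\Pi_1g+\sum_jw_jy_j=g+\sum_jw_j(\tilde z_j-z_j),
\]
so $|\E\tilde g-g|\le2l\,Eg$.

\textit{Step 2: Sampling error.} Fix $x\in X$. By \eqref{yj} we have $|Y_i|\le B$ and $\E Y_i^2\le BH$ at $x$, where
\[
B=cN(g)/K,\qquad H=R_1g(x)+2L\,Eg(x).
\]
Let $\lambda=\log(4|X|)$. By Bernstein's inequality, with probability at least $1-1/(2|X|)$,
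\[
|\tilde g(x)-\E\tilde g(x)|\le\sqrt{\frac{2BH\lambda}k}+\frac{2B\lambda}k\le\frac{a_1H}2+\frac{3B\lambda}{a_1k}.
\]
The first term on the right is at most $\frac12a_1R_1g(x)+\frac18Eg(x)$. By Lemma \ref{le8}, the second is at most $\frac12a_0R_0g(x)$ if we choose
\[
k=\Big\lceil\frac{c\Lambda}{Ka_0a_1}\Big\rceil\le\frac{c\Lambda L^2}{\eps^2K^3}\le c\Lambda L^2\eps^{-2d/(d+3)} .
\]
Hence some outcome satisfies $|\tilde g-\E\tilde g|\le Eg$ on all of $X$, and \eqref{indg} follows.

\textit{Step 3: Error of the output.} For $l<L$, \eqref{indg} and Lemma \ref{le9} give \eqref{ind} for $l+1$. For $l=L$, \eqref{indg} says that $|\tilde F-F|\le(2L+1)EF$ on $X$. Since $f$ and its second derivatives are bounded by $C$,
\[
R_0F\le R_0f+2\eps\le c,\qquad R_1F\le R_1f+2\eps\le cK^{-2}.
\]
By the choice of $a_0$ and $a_1$ we conclude that $(2L+1)EF\le c\eps$.
\end{proof}

\subsection{Key step 3: Counting sign patterns}
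We use the following result of Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM19}. The signs of the ReLU networks on a fixed directed acyclic graph with $W\ge2$ real parameters and $L'$ layers form a class of VC dimension $O(WL'\log W)$.

\begin{proof}[Proof of Theorem \ref{th1} b)]
For $s\in(0,1]$ let $X=s\Z^d\cap D'$ and
\[
f_\xi(x)=Q(x)+c_5s^p\sum_{\nu\in X}\xi_\nu\,\chi\Big(\frac{x-\nu}s\Big),\qquad\xi\in\{-1,1\}^X.
\]
The bumps do not overlap. So for a small $c_5=c_5(d,p)>0$ the perturbation is $(p,1)$-smooth, and its partial derivatives of orders $0,\dots,q$ are bounded by $1/d$. Hence $f_\xi\in\Hc(p,C)$. Define $s$ by $c_5s^p=2c_4\eps$, so that $c\eps^{-d/p}\le|X|\le\eps^{-d}$. If $|G-f_\xi|\le c_4\eps$ on $X$, then $G-Q$ has the sign pattern $\xi$ on $X$. Below we treat $Q(x)$ as an additional input.

First let $p>(d+3)/4$, so that $\beta=d/(2p)$. By the identities $\max\{u,v\}=v+(u-v)_+$ and $v=v_+-(-v)_+$, all networks in $\Cn(L,r)$ are ReLU networks on one graph with $O(L)$ layers and at most $cLr^2$ parameters. They produce all sign patterns on $X$. Thus $|X|\le cL^2r^2\log(2Lr)$, which implies the assertion.

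Now let $p\le(d+3)/4$, which forces $d\ge6$, and consider $\overline\Cn(L,r)$. By Lemma \ref{le10}, the $k$-sparse networks produce all sign patterns on $X$. We regard them as ReLU networks whose inputs are the values at $x$ of a basis of $V$. Since $2d/(d+3)\ge1$, they have $O(L)$ layers and at most
\[
W=cLr\big(k+K^d+L/\eps\big)\le c\Lambda\,rL^3\eps^{-2d/(d+3)}
\]
parameters. The graph is determined by the types of the neurons and by the sampled indices, so there are at most $(2r)^{cW}$ graphs. Sauer's lemma yields
\[
2^{|X|}\le(2r)^{cW}\big(|X|+1\big)^{cWL\log W}.
\]
Taking logarithms, we obtain $\eps^{-d/p}\le c\,rL^4\log^3(rL/\eps)\,\eps^{-2d/(d+3)}$, as claimed.
\end{proof}

\section*{Supplement}

\begin{proof}[Proof of Lemma \ref{le4} b)]
We write the rows as integrals of ReLU units, make the densities nonnegative, and then discretize.

\textit{Step 1: Integral representation.} For $1\le i\le d$ and $\theta\in\R^{d-1}$, let $n_i(\theta)\in\R^d$ be obtained by inserting a $1$ into $\theta$ at position $i$. Choose a smooth partition of unity $\pi_1,\dots,\pi_d$ on $\R^d\setminus\{0\}$ such that $\pi_i(t\omega)=\pi_i(\omega)$ for $t\ne0$, and $\pi_i(\omega)=0$ if $\|\omega\|_\infty\ge2|\omega_i|$. Fourier inversion and the substitutions $\omega=t\,n_i(\theta)$ give
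\begin{align*}
\chi(y)&=\sum_{i=1}^d\int_{\R^{d-1}}g_i\big(\theta,n_i(\theta)\cdot y\big)\,d\theta,\\
g_i(\theta,u)&=\frac{\pi_i(n_i(\theta))}{(2\pi)^d}\int_\R|t|^{d-1}\hat\chi\big(t\,n_i(\theta)\big)e^{\mathrm itu}\,dt .
\end{align*}
The functions $g_i$ are real and smooth, have bounded derivatives of every order, and vanish for $\|\theta\|_\infty\ge2$. Let $\psi_i=\partial_u^2g_i$. Since $|t|^{d+1}$ is twice continuously differentiable, two integrations by parts show that
\begin{equation}\label{decay}
|\psi_i(\theta,u)|\le c/(1+u^2).
\end{equation}

Let $\zeta:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. For $w=(\theta,t)\in\R^{d-1}\times\R$ set $Z(w)=\zeta(t/(2d))\prod_{m=1}^{d-1}\zeta(\theta_m)$. For a tuple $a=(a_1,\dots,a_d)$ of smooth functions define
\[
I[a](x)=\sum_{i=1}^d\int_{\R^d}Z(w)\,a_i(w)\,\big(n_i(\theta)\cdot x-t\big)_+\,dw .
\]
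For smooth $g$, the function $u\mapsto\int\zeta(t/(2d))g''(t)(u-t)_+dt$ has the same second derivative as $g$ on $[-4d,4d]$. This interval contains $n_i(\theta)\cdot x$ whenever $x\in D$ and $\|\theta\|_\infty\le3$. Hence, on $D$ and up to affine functions,
\[
I[(1,\dots,1)]=c_6Q\qquad\text{and}\qquad I[a^{(j)}]=T_j,
\]
where $c_6>0$ and
\[
a^{(j)}_i(\theta,t)=\rho^{-2}\sum_{\nu\in S_j}\xi_{j,\nu}\,\psi_i\Big(\theta,\frac{t-n_i(\theta)\cdot\nu}\rho\Big).
\]
The first identity uses that the resulting quadratic form is invariant under sign changes and permutations of the coordinates.

\textit{Step 2: Choice of the signs.} Choose the signs independently and uniformly. The set $S_j$ lies on at most $c\rho^{1-d}$ lines parallel to the $i$-th axis. On each line, the second argument of $\psi_i$ takes distinct values in a translate of $\Z$. By \eqref{decay}, the squares of the coefficients of the signs in $a_i^{(j)}(w)$ add up to at most $c\rho^{-d-3}$. By Hoeffding's inequality, for fixed $i$, $j$ and $w$ the bound
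\begin{equation}\label{dens}
|a_i^{(j)}(w)|\le A_0:=c\sqrt\Lambda\,\rho^{-(d+3)/2}
\end{equation}
fails with a probability below any prescribed power of $\eps$, provided that $c$ is large.

For every choice of signs, the derivatives of $a_i^{(j)}$ of order $m$ are $O(\rho^{-d-2-m})$. In particular, its Lipschitz constant is polynomial in $1/\eps$. A union bound over $i$, $j$ and a net of polynomial size therefore yields signs for which \eqref{dens}, with a larger $c$, holds on the whole support of $Z$. Fix these signs and put $A=c_6A_0$. On $D$ and up to an affine function, each $AQ\pm T_j$ equals $I[a]$ with $a_i=A_0\pm a_i^{(j)}$. These densities lie in $[0,2A_0]$ on the support of $Z$.

\textit{Step 3: Choice of the neurons.} Let $a$ be one of these $2n$ tuples. Then $I[a](x)$ is the sum of the integrals of
\[
G_{i,k}(w)=\phi(w/\kappa-k)\,Z(w)\,a_i(w)\,\big(n_i(\theta)\cdot x-t\big)_+ .
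\]
Here $1\le i\le d$, and $k$ runs over the at most $c\kappa^{-d}$ points of $\Z^d$ for which the cube $\kappa(k+[-1,1]^d)$ meets the support of $Z$. Let $\kappa'=\kappa\eps^\gamma$, and let $Y_{i,k}$ be independent and uniform on $[0,\kappa')^d$. We replace $\int G_{i,k}$ by its unbiased estimate
\[
(\kappa')^d\sum_{w\in Y_{i,k}+\kappa'\Z^d}G_{i,k}(w).
\]
As a function of $x$, the sum of all estimates is a nonnegative combination of at most $c\kappa^{-d}\eps^{-\gamma d}$ ReLU units. The units do not depend on $a$.

To bound the error, fix $x\in D$. The affine function $w\mapsto n_i(\theta)\cdot x-t$ has slope $-1$ in $t$ and slopes in $[-1,1]$ in the other variables. So it has a zero in at most $c\kappa^{1-d}$ of the cubes. For such a cube, both the integral and its estimate lie in $[0,cA_0\kappa^{d+1}]$. By Hoeffding's inequality, the total error from these cubes is at most
\[
c\sqrt\Lambda\,A_0\,\kappa^{d+1}\kappa^{(1-d)/2}\le c\Lambda(\kappa/\rho)^{(d+3)/2},
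\]
except with a probability below any prescribed power of $\eps$.

For every other cube, $G_{i,k}$ is a $C^\infty$ function whose derivatives of order $m$ are $O(\rho^{-d-2}\kappa^{-m})$. By the Poisson summation formula, its error is at most
\[
\sum_{l\in\Z^d\setminus\{0\}}\big|\hat G_{i,k}(2\pi l/\kappa')\big|=O\big(\kappa^d\rho^{-d-2}\eps^{\gamma m}\big)
\]
for every fixed $m>d$. If $m$ is large, these errors add up to at most $c\eps^{d+3}\le c(\kappa/\rho)^{(d+3)/2}$.

Finally, both $I[a]$ and its estimate are Lipschitz in $x$ with constant $cA_0$. A union bound over the $2n$ tuples and over a net of $D$ of polynomial size shows that one choice of the $Y_{i,k}$ gives the error bound for all rows on all of $D$.
\end{proof}

\end{document}
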